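# Sharp Sup-Norm Constants for Surface Reconstruction Outside Thin and Wide Bands Around Unknown Jump Curves

Claude

*Autonomous unpublished manuscript*

(Short title: Sharp Constants for Jump Surfaces)

## Abstract

A bounded surface is observed with noise on an $n\times n$ grid. It is Hölder smooth of order $\beta$ away from unknown rectifiable curves. The curves need not be smooth, and the jumps across them may be arbitrarily small. As in Qiu (2009), error is measured in the sup norm outside a band of radius $w_n$ around the curves and the border. We allow $w_n\to0$ with $nw_n/\sqrt{\log n}\to\infty$, and we take the noise variance and the class parameters as known. Suppose that the errors are Gaussian and that there are $O(w_n^{-\gamma})$ curves of bounded total length, where $0\le\gamma\le1$. If $w_n$ is of smaller order than the optimal bandwidth $h_n$, the minimax risk is asymptotic to

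$$\frac{\lceil\beta/2\rceil}{\sqrt\pi}\,\max\left\{\sqrt2,\ 1+\sqrt{\gamma/2}\right\}\frac{\sigma\sqrt{\log(1/w_n)}}{nw_n}.$$

In this range, not knowing the curves costs nothing exactly when $\gamma\le6-4\sqrt2$. If the limit of $w_n/h_n$ exceeds a finite threshold, the risk is that of a surface without jumps, constant included. For the remaining positive limits, we find the constant when $\gamma=1$ and determine it within a factor 1.21 otherwise. The estimators are built from two kernel averages. Their upper bounds need only a finite error variance, and their rates hold almost surely.

**Key Words:** Exact constant; Image denoising; Jump regression; Kernel smoothing; Minimax risk; Multiscale statistic; Optimal recovery; Uniform convergence.

## 1 Introduction

A local average estimates a regression surface well when the surface is smooth in the averaging window. If the window crosses a jump location curve (JLC), the average mixes two different levels. Some loss near the JLCs is unavoidable, since a vertical JLC can be moved between two adjacent columns of design points without changing any observation. A uniform error bound must therefore leave out a band around the JLCs. This article asks how small the uniform error can be for a band of given radius.

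Qiu (2009) proposes a two-step procedure that selects among a conventional and two one-sided local linear fits. For a piecewise twice differentiable surface and errors with four moments, his Theorem 5 gives the almost sure bound $O(h^2)+O(\log n/(nh))$ outside a band with radius of the order of the bandwidth $h$. The bandwidth must satisfy $\log^2n/(nh^3)=O(1)$. At best, this is an error of order $n^{-2/3}\log^{4/3}n$ outside a band with radius of order $n^{-1/3}\log^{2/3}n$. An attractive feature of the theorem is that it needs neither smooth JLCs nor a minimum jump size. We keep this feature.

Much of the other theory for jump surfaces relies on regular geometry. Korostelev and Tsybakov (1993) and Arias-Castro *et al.* (2012) study rates under integrated losses. Polzehl and Spokoiny (2003) bound the error at a pixel in terms of its distance to a smooth edge, for piecewise constant images. Zhang (2026) gives pixelwise bounds for total variation denoising of images that are constant on rectangles. These results concern orders of magnitude.

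Exact sup-norm constants are known for functions without jumps. Korostelev (1993) finds the first one, Donoho (1994a) derives the constant for general smoothness from optimal recovery and sketches the multivariate case, and Bertin (2004) treats anisotropic classes. For univariate functions with finitely many jumps, Oudshoorn (1998) shows that Pinsker's $L_2$ constant remains attainable. We know of no published sup-norm constant for a surface with unknown JLCs.

Our goal is to find such constants for the loss in Qiu's theorem. In his setting, with bounded second derivatives and only two error moments, our estimator has error $O(n^{-2/3}\log^{1/3}n)$ almost surely outside a band with radius of order $n^{-1/3}\log^{1/6}n$. The order itself is the one suggested by the theory for smooth functions (Stone (1982)), and the main contribution lies in the constants. For Gaussian errors and known class parameters, we determine the minimax constant in three situations:

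- bands much thinner than the optimal bandwidth, but much wider than $\sqrt{\log n}/n$;
- shrinking bands wider than a fixed multiple of that bandwidth;
- all intermediate bands, when the number of JLCs may be as large as their total length divided by the band radius.

With fewer JLCs, the intermediate constant is determined only within a factor 1.21.

Several ingredients are borrowed. The duality between kernels and extremal functions is from Donoho (1994a, b). Limiting the distance between two estimators goes back to Efron and Morris (1971), and additive corrections for scale are used by Dümbgen and Spokoiny (2001). Catoni (2012) obtains Gaussian deviation constants under a finite variance by reducing the influence of large observations. Our lower bounds embed the problem of exact support recovery, whose threshold is given by Butucea *et al.* (2018). The main new device is a test that declares a point close to a JLC only when *every* dyadic square containing it shows a large discrepancy.

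Section 2 describes the two procedures, and Section 3 states their properties. Section 4 evaluates the constants. Proofs are collected in Section 5, and Section 6 discusses what remains open.

## 2 The Surface Reconstruction Procedures

Let $\Omega=[0,1]^2$. The observations are

$$z_{ij}=f(x_{ij})+\varepsilon_{ij},\qquad x_{ij}=(i/n,j/n),\quad i,j=1,\dots,n. \tag{1}$$

The errors are i.i.d. from a fixed distribution with mean 0 and variance $\sigma^2\in(0,\infty)$. We write $B(x,t)$ for an open disc, $B_t=B(0,t)$ and $B_\infty=\mathbb R^2$. The norm $\|\cdot\|$ is that of $L^2(\mathbb R^2)$, and $\|g\|_D=\sup_D|g|$, with value 0 if $D$ is empty.

For $\beta>0$, put $k=\lceil\beta\rceil-1$ and $\alpha=\beta-k$. Let $\Sigma(L)$ consist of the functions $g\in C^k(\mathbb R^2)$ whose directional derivatives satisfy

$$|\partial_e^kg(x)-\partial_e^kg(y)|\le L|x-y|^\alpha$$

for all $x,y$ and all unit vectors $e$. This class contains every polynomial of degree at most $k$.

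Let $w=w_n$ be the radius of the band. Fix $L,F>0$, $\Lambda\ge1$, $\kappa\in[1,2]$ and $\gamma\in[0,\kappa]$. The class $\mathcal F_n$ consists of the pairs $(f,J)$ with the following properties.

**(A1)** $|f|\le F$, and on each open disc contained in $\Omega\setminus J$, $f$ coincides with some member of $\Sigma(L)$.

**(A2)** $J\subset\Omega$ is a union of at most $\Lambda w^{-\gamma}$ curves, of total length at most $\Lambda w^{1-\kappa}$.

A curve is a continuous path defined on $[0,1]$, and crossings and self-intersections are allowed. The basic case $\kappa=1$, $\gamma=0$ is that of a bounded number of JLCs of bounded length. A bounded surface with bounded second derivatives off $J$ satisfies (A1) with $\beta=2$ and some $L$, by Whitney's extension theorem. The error is measured on

$$D_w=\{x\in\Omega:\delta(x)\ge w\},\qquad \delta(x)=\operatorname{dist}(x,J\cup\partial\Omega).$$

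Define $\psi(s)=\sigma\sqrt{\log(1/s)}/(ns)$, and let $h=h_n\in(0,1)$ solve $Lh^\beta=\psi(h)$. Then

$$\psi(h)\sim L^{1/(\beta+1)}\left\{\frac{\sigma^2\log n}{(\beta+1)n^2}\right\}^{\beta/(2\beta+2)}.$$

We assume throughout that

$$w\to0,\qquad nw/\sqrt{\log n}\to\infty,\qquad w/h\to t\in[0,\infty]. \tag{2}$$

The working scale is $s=h$ if $t>0$ and $s=w$ if $t=0$. We abbreviate $\psi=\psi(s)$ and $\ell=\log(1/s)$. Thus $\psi\to0$ and $\ell\asymp\log n$. Moreover, $Ls^\beta=\psi$ if $t>0$, and $Ls^\beta=o(\psi)$ if $t=0$.

For a kernel $K\in C_c^\infty(\mathbb R^2)$, define

$$\widehat a_K(x)=\frac1{(ns)^2}\sum_{i,j}K\left(\frac{x_{ij}-x}s\right)\widetilde z_{ij},\qquad \widetilde z_{ij}=\operatorname{med}(z_{ij},-1/\psi,1/\psi), \tag{3}$$

where med is the median of three numbers. The worst-case bias of $K$ is measured by

$$b(K)=\sup_{\phi\in\Sigma(1)}\left|\phi(0)-\int K\phi\right|.$$

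On a set covered by about $s^{-\theta}$ discs of radius $s$, the noise in (3) is at most about $\sqrt{2\theta}\,\|K\|\psi$. The relevant factor is therefore 2 on the whole square, but only $\sqrt{2\kappa}$ near the JLCs. The best balance of bias and noise is described by

$$\omega_t(r)=\sup\left\{\phi(0):\phi\in\Sigma(1),\ \int_{B_t}\phi^2\le r^2\right\},\qquad 0<t\le\infty.$$

We also need the numbers

$$\nu=\frac{\lceil\beta/2\rceil}{\sqrt\pi},\qquad \underline r=\max\left\{\sqrt{2\kappa},\,1+\sqrt{\gamma/2}\right\},\qquad \bar r=1+\sqrt{\kappa/2}.$$

They satisfy $\underline r\le\bar r\le2$. Fix a tolerance $\eta\in(0,1]$. The kernels used below exist by Proposition 1 in Section 5, and we write $\widehat a_i$ for $\widehat a_{K_i}$.

Suppose first that $t>0$. Choose $K_0\in C_c^\infty(\mathbb R^2)$ and $K_1\in C_c^\infty(B_t)$ with

$$b(K_0)+2\|K_0\|\le\omega_\infty(2)+\eta,\qquad b(K_1)+\bar r\|K_1\|\le\omega_t(\bar r)+\eta. \tag{4}$$

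The estimator $\widehat a_0$ is efficient far from $J$, but may be badly biased near it. The window of $\widehat a_1$ avoids $J$ at every point of $D_w$, but $\widehat a_1$ may be too noisy over the whole square. We use $\widehat a_0$ only as far as it stays close to $\widehat a_1$:

$$\widehat f_1=\operatorname{med}(\widehat a_0,\ \widehat a_1-\tau,\ \widehat a_1+\tau),\qquad \tau=(2-\bar r)\|K_1\|\psi. \tag{5}$$

This value of $\tau$ replaces the two noise factors 2 and $\sqrt{2\kappa}$ by their average $\bar r$.

Suppose next that $t=0$. Choose $K_1\in C_c^\infty(B_1)$ with $b(K_1)<\infty$ and $\|K_1\|\le\nu+\eta$. For $\beta\le2$, a smooth radial density close to the uniform density on the disc will do. Put

$$M=3/\eta,\qquad K_0=M^{-2}K_1(\cdot/M),\qquad v=\|K_1\|\psi,\qquad T=(\widehat a_1-\widehat a_0)/v.$$

For $d=w^p$ with $0\le p\le1$, let $\theta_d=\max(\gamma,\kappa-1+p)$. For dyadic $d\in[w,1]$, partition $\Omega$ into squares of side $d$, and let $Q_d(x)$ be the closure of the square containing $x$. Define

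$$U(x)=\min_{d\text{ dyadic},\ w\le d\le1}\left\{\max_{Q_d(x)}|T|+\sqrt{2\theta_d}\right\}, \tag{6}$$

and

$$\widehat f_2(x)=\begin{cases}\widehat a_1(x),&\text{if }U(x)>2\underline r+3\eta,\\[2pt] \operatorname{med}\big(\widehat a_1(x),\ \widehat a_0(x)-\underline rv,\ \widehat a_0(x)+\underline rv\big),&\text{otherwise.}\end{cases} \tag{7}$$

Both outcomes of the test are informative. A large $U(x)$ shows that $x$ is near $J\cup\partial\Omega$, where the noise in $\widehat a_1$ is moderate. A small $U(x)$ bounds the bias of $\widehat a_0$, even if a JLC passes nearby undetected.

Finally, both (5) and (7) are truncated to $[-F,F]$. This cannot increase their errors.

## 3 Statistical Properties of the Fitted Surfaces

The first two theorems use no assumption on the errors beyond those in (1). All proofs are in Section 5.

**Theorem 1** Assume (2) with $t>0$. Then

$$\limsup_{n\to\infty}\ \psi^{-1}\sup_{\mathcal F_n}E\|\widehat f_1-f\|_{D_w}\le\max\{\omega_\infty(2),\omega_t(\bar r)\}+3\eta.$$

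Along any sequence of pairs in $\mathcal F_n$, $\|\widehat f_1-f\|_{D_w}=O(\psi)$ a.s. If $t=\infty$ or $\kappa=2$, both conclusions hold for arbitrary closed sets $J$, without (A2).

The setting of Theorem 5 of Qiu (2009) is $\beta=2$ and $t=\infty$. Theorem 1 gains a factor $\log n$ over the best bound available there. It also permits a narrower band and needs two moments instead of four.

**Theorem 2** Assume (2) with $t=0$. Then

$$\limsup_{n\to\infty}\ \psi^{-1}\sup_{\mathcal F_n}E\|\widehat f_2-f\|_{D_w}\le(\underline r+7\eta)(\nu+\eta).$$

Along any sequence of pairs in $\mathcal F_n$, $\|\widehat f_2-f\|_{D_w}=O(\psi)$ a.s.

By a diagonal argument, $\eta$ disappears from both risk bounds if it tends to zero slowly enough. To assess these bounds, let

$$R_n=\inf_{\widetilde f}\ \sup_{(f,J)\in\mathcal F_n}E\|\widetilde f-f\|_{D_w},$$

where the infimum is over all estimators.

**Theorem 3** Assume (2) and Gaussian errors. Then

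$$\liminf_{n\to\infty}\frac{R_n}\psi\ge\begin{cases}\nu\underline r,&t=0,\\ \max\{\omega_\infty(2),\omega_t(\underline r)\},&t>0.\end{cases}$$

These three theorems lead to the main result.

**Theorem 4** Assume (2) and Gaussian errors.

(i) If $t=0$, then

$$R_n\sim\frac{\lceil\beta/2\rceil}{\sqrt\pi}\max\left\{\sqrt{2\kappa},\,1+\sqrt{\gamma/2}\right\}\frac{\sigma\sqrt{\log(1/w)}}{nw}.$$

(ii) If $t>0$, and $\gamma=\kappa$ or $\kappa=2$, then

$$R_n\sim\max\left\{\omega_\infty(2),\ \omega_t\big(1+\sqrt{\kappa/2}\big)\right\}\psi(h).$$

(iii) If $\kappa<2$, then $t^*=\inf\{t>0:\omega_t(\bar r)\le\omega_\infty(2)\}$ is finite. For every $\gamma$ and every $t>t^*$,

$$R_n\sim\omega_\infty(2)\,\psi(h).$$

(iv) In the remaining cases, the upper constant in Theorem 1, with $\eta\to0$, exceeds the lower constant in Theorem 3 by a factor of at most $1/2+1/\sqrt{2\kappa}<1.21$.

The lower bound in (iii) uses only surfaces without jumps. So, beyond a fixed multiple of the bandwidth, unknown JLCs do not affect even the constant.

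Part of the risk is due to the presence of the JLCs, and part to their being unknown. To separate the two, let $R_n^\circ$ be the minimax risk when the estimator is given $J$.

**Corollary 1** Assume (2) and Gaussian errors. Then $R_n^\circ/\psi$ tends to $\nu\sqrt{2\kappa}$ if $t=0$, and to $\max\{\omega_\infty(2),\omega_t(\sqrt{2\kappa})\}$ if $t>0$. In particular, for $t=0$ and $\kappa=1$,

$$R_n/R_n^\circ\to1\quad\text{if and only if}\quad\gamma\le6-4\sqrt2.$$

Thus, for thin bands and a bounded number of JLCs of bounded length, procedure (7) is asymptotically as accurate in the worst case as any procedure that is told the JLCs. This holds although the jumps may be too small to detect.

## 4 Numerical Values of the Constants

### 4.1 Thin bands

Table 1 lists the limit of $R_n/\psi(w)$ for $t=0$ and $\beta\le2$.

Table 1: Minimax constants for thin bands and Gaussian errors.

| Total length | Number of JLCs | $J$ unknown | $J$ known |
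|---|---|---|---|
| $O(1)$ | $O(1)$ | 0.798 | 0.798 |
| $O(1)$ | $O(w^{-1/2})$ | 0.846 | 0.798 |
| $O(1)$ | $O(w^{-1})$ | 0.963 | 0.798 |
| $O(w^{-1})$ | $O(1)$ | 1.128 | 1.128 |

For the single kernel estimator $\widehat a_1$, Propositions 2 and 3 give the bound $2/\sqrt\pi\approx1.128$. In the first row, procedure (7) divides this bound by $\sqrt2$, which is the effect of doubling the number of observations.

### 4.2 Wider bands

Let $\beta\le1$. Any $\phi\in\Sigma(1)$ with $\phi(0)=A>0$ satisfies $|\phi(u)|\ge(A-|u|^\beta)_+$, and the right side belongs to $\Sigma(1)$. Hence $\omega_t(r)$ is the solution $A$ of

$$\int_{B_t}(A-|u|^\beta)_+^2\,du=r^2.$$

For $\beta=\kappa=1$, this gives $\omega_\infty(2)=(24/\pi)^{1/4}\approx1.66$, which is also the radius of the extremal cone. We have $t^*=y\,\omega_\infty(2)$, where $y\in(0,1)$ solves $6y^2-8y^3+3y^4=\bar r^2/4$. Thus $y\approx0.528$, and a band covering 53% of that radius already gives the constant for smooth surfaces.

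Let $\beta=2$. By scaling, $\omega_\infty(2)=(4/m)^{1/3}$, where $m=\inf\{\|\phi\|^2:\phi\in\Sigma(1),\ \phi(0)=1\}$. In this infimum we may take $\phi$ even. Then $\phi(u)\ge1-|u|^2/2$, so $m\ge2\pi/3$. The function equal to $1-|u|^2/2$ on $B_1$ and to $(2-|u|)_+^2/2$ elsewhere shows that $m\le7\pi/10$. Therefore

$$1.220\le\omega_\infty(2)\le1.241.$$

In Theorem 4(iii), this constant multiplies $\{L\sigma^2\log n/(3n^2)\}^{1/3}$.

## 5 Technical Details

We prove four propositions and then the theorems. All $O$ and $o$ terms are uniform over $\mathcal F_n$. Write

$$\widehat a_K=m_K+Z_K,$$

where $m_K$ is (3) with $f(x_{ij})$ in place of $\widetilde z_{ij}$. For $K=K_i$ we write $m_i$ and $Z_i$.

**Proposition 1** Let $0<t\le\infty$ and $r,\eta>0$.

(i) $\omega_t(r)=\inf\{b(K)+r\|K\|:K\in C_c^\infty(B_t)\}<\infty$.

(ii) There is a compactly supported $\phi\in\Sigma(1)$ with $\int_{B_t}\phi^2<r^2$ and $\phi(0)>\omega_t(r)-\eta$.

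(iii) The maximum of $P(0)$ over polynomials of degree at most $k$ with $\int_{B_1}P^2\le1$ is $\nu$. There is a $K\in C_c^\infty(B_1)$ with $b(K)<\infty$ and $\|K\|\le\nu+\eta$.

*Proof.* (i) The Cauchy–Schwarz inequality gives $\omega_t(r)\le b(K)+r\|K\|$.

For the converse, choose for each positive integer $R$ a countable subset of $C_c^\infty(B_t\cap B_R)$ that is dense in $L^2(B_t\cap B_R)$. Enumerate the union of these sets, and let $V_m$ be the span of its first $m$ members. For continuous $\phi$, define $\Pi_m\phi\in V_m$ by $\int K\,\Pi_m\phi=\int K\phi$ for all $K\in V_m$. Then $\|\Pi_m\phi\|^2$ increases to $\int_{B_t}\phi^2$. In particular, for large $m$, $\Pi_m$ is injective on the finite-dimensional space of polynomials of degree at most $k$.

Let $\mathcal C_m=\{\phi\in\Sigma(1):\|\Pi_m\phi\|\le r\}$. A member of $\Sigma(1)$ differs from its Taylor polynomial of degree $k$ at 0 by at most $|u|^\beta$. For large $m$, injectivity therefore shows that the Taylor polynomials of the members of $\mathcal C_m$ are bounded. By the Arzelà–Ascoli theorem, $\mathcal C_m$ is compact for local $C^k$ convergence. These sets decrease to $\{\phi\in\Sigma(1):\int_{B_t}\phi^2\le r^2\}$. Hence $A_m=\max_{\mathcal C_m}\phi(0)$ is finite and decreases to $\omega_t(r)$.

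The convex sets

$$\{(\Pi_m\phi,\phi(0)):\phi\in\Sigma(1)\}\quad\text{and}\quad\{(g,y):\|g\|\le r,\ y>A_m\}$$

in $V_m\times\mathbb R$ are disjoint. Separating them gives a nonzero pair $(K,c)$ with $c\ge0$ and

$$c\phi(0)-\int K\phi\le cA_m-r\|K\|\qquad\text{for all }\phi\in\Sigma(1).$$

If $c=0$, taking $\phi=0$ forces $K=0$, which is impossible. So we may take $c=1$. Since $\Sigma(1)$ is symmetric, $b(K)+r\|K\|\le A_m$.

(ii) Take $\phi\in\Sigma(1)$ with $\int_{B_t}\phi^2\le r^2$ and $\phi(0)>\omega_t(r)-\eta$. Let $\chi\in C_c^\infty(B_2)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $B_1$, and put $\phi_R=\phi\,\chi(\cdot/R)$.

The functions $R^{-\beta}\phi(R\,\cdot)$, $R\ge1$, are bounded in the Hölder space $C^{k,\alpha}$ on $B_2$. Multiplying by $\chi$ and scaling back, we find a constant $C$ such that

$$\phi_R\in\Sigma(C),\qquad|\partial_e^k\phi_R|\le CR^\alpha\qquad(R\ge1).$$

Choose $A>2$ with $(A-2)^\alpha\ge C$, and consider distinct points with $|x|\le|y|$. The quotient $|\partial_e^k\phi_R(x)-\partial_e^k\phi_R(y)|/|x-y|^\alpha$ is at most 1 when $|y|<R$, because $\phi_R=\phi$ on $B_R$. It is also at most 1 when $|y|\ge AR$. Indeed, the derivative then vanishes at $y$, and either it vanishes at $x$ or $|x-y|\ge(A-2)R$.

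Among $R=A,A^2,\dots,A^m$, at most one value falls under neither case. The average of these $m$ functions $\phi_R$ therefore belongs to $\Sigma(1+C/m)$. It has compact support, equals $\phi(0)$ at 0, and is bounded in absolute value by $|\phi|$. Divide it by $1+C/m$ and take $m$ large.

(iii) By averaging over rotations, we may take $P(u)=Q(|u|^2)$ with $\deg Q\le\lfloor k/2\rfloor$. Then $\int_{B_1}P^2=\pi\int_0^1Q^2$. The orthonormal Legendre polynomial of degree $j$ on $[0,1]$ has squared value $2j+1$ at 0. So the squared maximum is

$$\pi^{-1}\sum_{j=0}^{\lfloor k/2\rfloor}(2j+1)=\nu^2.$$

Now let $\chi\in C_c^\infty(B_1)$ be nonzero with $0\le\chi\le1$. Let $P_\chi$ be the polynomial of degree at most $k$ such that $\int\chi P_\chi P=P(0)$ for every $P$ of degree at most $k$. The kernel $K=\chi P_\chi$ has $b(K)<\infty$ by Taylor's formula. Also $\|K\|^2\le\int\chi P_\chi^2$, and the right side tends to $\nu^2$ as $\chi$ increases to the indicator of $B_1$. ∎

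**Proposition 2** Let $K\in C_c^\infty(\mathbb R^2)$ with $b(K)<\infty$. Uniformly over the points $x\in\Omega$ with $\operatorname{supp}K\subset B_{\delta(x)/s}$,

$$|m_K(x)-f(x)|\le b(K)Ls^\beta+o(\psi).$$

*Proof.* By (A1), $f$ agrees on $B(x,\delta(x))$ with some $g\in\Sigma(L)$. The function $G(u)=g(x+su)$ belongs to $\Sigma(Ls^\beta)$, so $|\int KG-f(x)|\le b(K)Ls^\beta$. The quantity $m_K(x)$ is a Riemann sum for $\int KG$ with mesh $1/(ns)$.

Let $P$ be the Taylor polynomial of $G$ of degree $k$ at 0. The functions $(G-P)/(Ls^\beta)$ are uniformly bounded and equicontinuous on compact sets. So the Riemann error for $K(G-P)$ is $o(Ls^\beta)=o(\psi)$.

On the support of $K$, which has interior points, $|P|\le F+O(1)$. The coefficients of $P$ are therefore bounded, and the Riemann error for $KP$ is $O(1/(ns))=o(\psi)$. ∎

**Proposition 3** Fix a nonzero $K\in C_c^\infty(\mathbb R^2)$, $\eta\in(0,1]$ and $\Theta>0$. For all large $n$, all $f$ with $|f|\le F$, all $\theta\in[0,\Theta]$ and every disc $B$ of radius $s$,

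$$P\left(\sup_B|Z_K|>(\sqrt{2\theta}+\eta)\|K\|\psi\right)\le s^{\theta+\eta^2/10}.$$

*Proof.* Take $n$ so large that $1/\psi\ge2F$. At any design point, $\xi=\widetilde z-f$ lies between 0 and $\varepsilon$. It satisfies $|\xi|\le2/\psi$, and it equals $\varepsilon$ when $|\varepsilon|\le1/(2\psi)$. Hence

$$|E\xi|\le2\psi\,E\big[\varepsilon^2\,1\{|\varepsilon|>1/(2\psi)\}\big]=o(\psi).$$

Use $e^y\le1+y+y^2e^{|y|}/2$ and dominated convergence. For fixed $C$, uniformly in $|\lambda|\le C\psi$,

$$Ee^{\lambda\xi}\le1+o(\psi^2)+\frac{\lambda^2}2E\left[\varepsilon^2e^{C\min(\psi|\varepsilon|,2)}\right]=1+\frac{\lambda^2\sigma^2}2+o(\psi^2).$$

Apply this with $\lambda=\mu\psi\sigma^{-2}K((x_{ij}-x)/s)$ at the $O((ns)^2)$ design points where the kernel is nonzero. The squared kernel values sum to at most $(ns)^2(\|K\|^2+o(1))$, and $(ns\psi)^2=\sigma^2\ell$. By independence,

$$E\exp\{\mu\ell Z_K(x)/\psi\}\le\exp\{\ell(\mu^2\|K\|^2/2+o(1))\}, \tag{8}$$

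uniformly in $x\in\mathbb R^2$ and in bounded $\mu$. Markov's inequality with $\mu=\pm(\sqrt{2\theta}+\eta/2)/\|K\|$ gives

$$P\left(|Z_K(x)|>(\sqrt{2\theta}+\eta/2)\|K\|\psi\right)\le2s^{\theta+\eta^2/8-o(1)}. \tag{9}$$

It remains to control the oscillation. Put $Y(u)=Z_K(x+su)$. For $0<c\le1$ and $u\in[0,c]^2$,

$$|Y(u)-Y(0)|\le\int_0^c|\partial_1Y(y,0)|\,dy+\int_0^c|\partial_2Y(0,y)|\,dy+\int_{[0,c]^2}|\partial_1\partial_2Y|.$$

The right side is at most $3cW$, where $W$ is an average, under a nonrandom probability measure, of variables $|Z_{K'}(x')|$ with $K'\in\{\partial_1K,\partial_2K,\partial_1\partial_2K\}$. Jensen's inequality and (8) for these kernels give $E\exp(\ell W/\psi)\le s^{-C'}$, with $C'$ depending only on $K$. Thus

$$P\big(W>(C'+\Theta+1)\psi\big)\le s^{\Theta+1}.$$

Choose $c$ so that $3c(C'+\Theta+1)\le\eta\|K\|/2$. Cover $B$ by a bounded number of squares of side $cs$, and apply (9) at their lower left corners. The result follows. ∎

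**Remark 1.** We use three consequences of Proposition 3 and (A2).

(a) On a nonrandom set covered by $O(s^{-\theta})$ discs of radius $s$, the bound $|Z_K|\le(\sqrt{2\theta}+\eta)\|K\|\psi$ fails with probability $O(s^{\eta^2/10})$. So $O(\ell)$ such bounds hold simultaneously with probability tending to 1.

(b) A curve of length $l$ is covered by $O(1+l/d)$ discs of radius $d$. Fix $C$, and let $d=w^p$ with $0\le p\le1$. By (A2), the set $\{\delta\le Cd\}$ is covered by

$$O(w^{-\gamma}+w^{1-\kappa}/d)=O(w^{-\theta_d})$$

discs of radius $d$. It is therefore covered by $O(w^{-\theta_d'})$ discs of radius $w$, where

$$\theta_d'=\min(2,\ \theta_d+2-2p).$$

The implied constants do not depend on $d$. At $d=w$, both exponents equal $\kappa$.

(c) Since $\ell\asymp\log n$, taking $\theta$ large gives $P(\sup_\Omega|Z_K|>C\psi)\le n^{-2}$ for some $C$ and all large $n$. Suppose that an estimator with values in $[-F,F]$ has error at most $O(\psi)+|Z_0|+|Z_1|$ on $D_w$. Its uniform error is then $O(\psi)$ outside an event of probability $O(n^{-2})$, and hence almost surely by the Borel–Cantelli lemma. If the error is also at most $A\psi$ with probability tending to 1, then its expectation is at most $(A+o(1))\psi$, because $n^{-2}=o(\psi)$.

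**Proposition 4** Let the errors be Gaussian. Let $\zeta_1,\dots,\zeta_m$ be independent Bernoulli($q$) variables, independent of the errors, where

$$q\le1/2,\qquad m\asymp s^{-\theta_0},\qquad mq\asymp s^{-\theta_1},\qquad0<\theta_1\le\theta_0.$$

Let $f_\zeta=g+\sum_j\zeta_jg_j$, where the sets $\{g_j\ne0\}$ are disjoint. Suppose that the following conditions hold.

- The sum of $g_j^2$ over the design points is at most $\sigma^2\rho^2\ell$ for every $j$, with a fixed $\rho<\sqrt{2\theta_0}+\sqrt{2\theta_1}$.
- There are points $y_j$ with $g_j(y_j)=2A\psi$, where $A>0$.
- With probability tending to 1, $(f_\zeta,J_\zeta)\in\mathcal F_n$ for a set $J_\zeta$ whose region $D_w$ contains all the $y_j$.

Then $\liminf R_n/\psi\ge A$. If $J_\zeta$ does not depend on $\zeta$, the same holds for $R_n^\circ$.

*Proof.* The labels act on disjoint sets of observations, so their posterior distribution is a product. The largest probability of recovering all of them is therefore $\prod_j(1-\pi_j)$, where $\pi_j$ is the Bayes error for $\zeta_j$.

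The Bayes rule for $\zeta_j$ compares a statistic with a threshold $c\in[-\infty,\infty]$. This statistic is $N(0,1)$ if $\zeta_j=0$ and $N(\Delta_j,1)$ if $\zeta_j=1$, with $0\le\Delta_j\le\rho\sqrt\ell$. Choose $0<\rho_i<\sqrt{2\theta_i}$ with $\rho_0+\rho_1\ge\rho$. Either $c\le\rho_0\sqrt\ell$ or $\Delta_j-c\le\rho_1\sqrt\ell$. With $\bar\Phi$ denoting the standard normal upper tail, it follows that

$$\pi_j\ge\min\left\{\tfrac12\bar\Phi(\rho_0\sqrt\ell),\ q\bar\Phi(\rho_1\sqrt\ell)\right\}.$$

Since $\bar\Phi(\rho_i\sqrt\ell)=s^{\rho_i^2/2+o(1)}$, we have $\sum_j\pi_j\to\infty$. The probability of recovering $\zeta$ thus tends to 0.

An estimator with error less than $A\psi$ at every $y_j$ recovers $\zeta$ by rounding. So, for any estimator, with probability $1-o(1)$ the pair is in $\mathcal F_n$ and the error on $D_w$ is at least $A\psi$. The $o(1)$ does not depend on the estimator, which proves the first claim. A nonrandom $J_\zeta$ carries no information about $\zeta$, which proves the second. ∎

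**Proof of Theorem 1.** Choose $M$ with $\operatorname{supp}K_0\subset B_M$. For large $n$, $\operatorname{supp}K_1\subset B_{w/h}$. Proposition 2 then applies to $K_1$ on $D_w$, and to $K_0$ on $\{\delta\ge Mh\}$.

The set $G=D_w\cap\{\delta<Mh\}$ is covered by $O(h^{-\kappa})$ discs of radius $h$. For finite $t$, this follows from Remark 1(b). For $t=\infty$ the set is eventually empty, and for $\kappa=2$ the bound is trivial. This is the only use of (A2).

Apply Remark 1(a) with a tolerance $\eta'$ such that $\eta'\|K_i\|\le\eta$ for $i=0,1$. With probability tending to 1,

$$\begin{aligned}
|\widehat a_0-f|&\le\{b(K_0)+2\|K_0\|+2\eta\}\psi&&\text{on }D_w\setminus G,\\
|\widehat a_1-f|&\le\{b(K_1)+2\|K_1\|+2\eta\}\psi&&\text{on }D_w,\\
|\widehat a_1-f|&\le\{b(K_1)+\sqrt{2\kappa}\|K_1\|+2\eta\}\psi&&\text{on }G.
\end{aligned}$$

We work with (5) before its final truncation. On $G$, use $|\widehat f_1-\widehat a_1|\le\tau$ and $\sqrt{2\kappa}+2-\bar r=\bar r$. By (4),

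$$|\widehat f_1-f|\le\{b(K_1)+\bar r\|K_1\|+2\eta\}\psi\le\{\omega_t(\bar r)+3\eta\}\psi.$$

On $D_w\setminus G$, use

$$\min(\widehat a_0,\widehat a_1+\tau)\le\widehat f_1\le\max(\widehat a_0,\widehat a_1-\tau).$$

Together with (4), this gives

$$|\widehat f_1-f|\le\max\{|\widehat a_0-f|,\ |\widehat a_1-f|-\tau\}\le\big[\max\{\omega_\infty(2),\omega_t(\bar r)\}+3\eta\big]\psi.$$

Finally, $|\widehat f_1-f|\le O(\psi)+|Z_1|$ always holds on $D_w$. Remark 1(c) completes the proof. ∎

**Proof of Theorem 2.** Write $r=\underline r$. The exponents in Remark 1(b) satisfy

$$\sqrt{2\theta_d}+\sqrt{2\theta_d'}\le2r\qquad(w\le d\le1). \tag{10}$$

Indeed, if $\theta_d=\gamma$, the left side is at most $\sqrt{2\gamma}+2$. Otherwise $\theta_d=\kappa-1+p$ and $\theta_d+\theta_d'\le2\kappa$, so the left side is at most $2\sqrt{2\kappa}$ by the Cauchy–Schwarz inequality.

Let $S=(m_1-m_0)/v$. This function is nonrandom and continuous, and $T=S+(Z_1-Z_0)/v$. Since $Lw^\beta=o(\psi)$, Proposition 2 gives, for large $n$,

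$$|m_1-f|\le\eta v\ \text{ on }D_w,\qquad|m_0-f|\le\eta v\ \text{ and }\ |S|\le\eta\ \text{ on }\{\delta\ge Mw\}. \tag{11}$$

For dyadic $d\in[w,1]$, let $\mathcal Q_d$ be the family of closed dyadic squares of side $d$ that meet $\{\delta<Mw\}$. It has $O(w^{-\theta_d})$ members by Remark 1(b). In each $Q\in\mathcal Q_d$, fix a point $x_Q$ at which $|S|$ is largest. These points are nonrandom.

Put $C=2M+6$, and recall that $\|K_0\|=\eta\|K_1\|/3$. By Remark 1(a) and (b), with probability tending to 1 the following bounds hold for all dyadic $d\in[w,1]$:

$$|Z_0|\le\eta v\quad\text{on }\Omega, \tag{12}$$

$$|Z_1|\le(\sqrt{2\kappa}+\eta)v\quad\text{on }\{\delta\le Cw\}, \tag{13}$$

$$|Z_1|\le(\sqrt{2\theta_d'}+\eta)v\quad\text{on }\{\delta\le Cd\}, \tag{14}$$

$$|Z_1(x_Q)|\le(\sqrt{2\theta_d}+\eta)v\quad\text{for }Q\in\mathcal Q_d. \tag{15}$$

We work on this event and establish two properties of $U$. The first is

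$$|S(x)|\le U(x)+2\eta\qquad\text{for every }x\in\Omega. \tag{16}$$

If $\delta(x)\ge Mw$, this follows from (11). Otherwise, for every $d$, the square $Q=Q_d(x)$ belongs to $\mathcal Q_d$. By (12) and (15),

$$|S(x)|\le|S(x_Q)|\le\max_Q|T|+\sqrt{2\theta_d}+2\eta.$$

Minimizing over $d$ gives (16).

The second property is

$$U(x)\le2r+3\eta\qquad\text{whenever }\delta(x)>Cw. \tag{17}$$

Choose a dyadic $d$ with $(M+2)d\le\delta(x)<2(M+2)d$. Then $w\le d\le1$, and $Md\le\delta\le Cd$ throughout $Q_d(x)$. By (11), (12) and (14), $|T|\le\sqrt{2\theta_d'}+3\eta$ on this square. Now (17) follows from (6) and (10).

Let $x\in D_w$, and consider (7) before its final truncation. If $\delta(x)>Cw$, then (17) shows that the second line of (7) is used. By (11) and (12),

$$|\widehat f_2(x)-f(x)|\le rv+|\widehat a_0(x)-f(x)|\le(r+2\eta)v.$$

If $\delta(x)\le Cw$, then (11) and (13) give

$$|\widehat a_1(x)-f(x)|\le(r+2\eta)v.$$

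This settles the case in which the first line of (7) is used. If the second line is used, (16) gives $|S(x)|\le2r+5\eta$. Since $f-\widehat a_0=(f-m_1)+vS-Z_0$, we obtain

$$|\widehat a_0(x)-f(x)|\le(2r+7\eta)v.$$

The median inequality from the previous proof, with the two estimators interchanged, now yields

$$|\widehat f_2(x)-f(x)|\le\max\{|\widehat a_1(x)-f(x)|,\ |\widehat a_0(x)-f(x)|-rv\}\le(r+7\eta)v.$$

Hence $\|\widehat f_2-f\|_{D_w}\le(r+7\eta)(\nu+\eta)\psi$ with probability tending to 1.

It remains to check the condition in Remark 1(c). Whenever the second line of (7) is used, $|T(x)|\le U(x)\le2r+3\eta$, and $\widehat f_2(x)$ lies between $\widehat a_0(x)$ and $\widehat a_1(x)$. So $|\widehat f_2-\widehat a_1|=O(\psi)$ for all data, and $|\widehat f_2-f|\le O(\psi)+|Z_1|$ on $D_w$. ∎

**Proof of Theorem 3.** Take as sites $y_j$ the points in $[1/4,3/4]^2$ of a square lattice with spacing $Hs$, where $H$ is a large constant. Their number is of order $s^{-2}$. For a profile $\phi$, put $\phi_j(x)=\psi\,\phi((x-y_j)/s)$.

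Suppose that $t>0$ and that $\phi\in\Sigma(1)$ has compact support. For $H$ large, every sum $\sum\pm\phi_j$ over a set of sites belongs to $\Sigma(L)$. Indeed, each term belongs to $\Sigma(L)$ because $\psi=Ls^\beta$. For two points in different supports, the Hölder quotient of the sum is $O(LH^{-\alpha})$, and any other pair of points involves at most one term.

We apply Proposition 4 to three constructions. In each, $|f_\zeta|\le F$ for large $n$, because $\psi\to0$.

*(a) No JLC.* Let $t>0$. By Proposition 1(ii), choose a compactly supported $\phi\in\Sigma(1)$ with $\|\phi\|<2$ and $\phi(0)$ arbitrarily close to $\omega_\infty(2)$. Use all the sites, with

$$g=-\sum_j\phi_j,\qquad g_j=2\phi_j,\qquad q=1/2,\qquad J=\emptyset.$$

The sum of $g_j^2$ over the design points is $4\sigma^2\ell(\|\phi\|^2+o(1))$. Proposition 4 applies with $\theta_0=\theta_1=2$ and gives the lower bound $\omega_\infty(2)$. As $\underline r\le2$, this completes the case $t=\infty$.

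For the other two constructions, let $t<\infty$, so that $w\asymp s$. Let $r>0$ be a number specified below, and put

$$g_j=2\phi_j\,1_{B(y_j,w)}.$$

The profile and the background are chosen as follows.

- If $t>0$, take $\phi$ from Proposition 1(ii) for $(t,r)$, and let $g=-\sum_j\phi_j$, summed over the sites in use.
- If $t=0$, take a polynomial $\phi$ of degree at most $k$ with $\int_{B_1}\phi^2<r^2$ and $\phi(0)$ arbitrarily close to $\nu r$, and let $g=0$.

Take $H$ so large that $Hs>3w$ and, when $t>0$, that $B(y_j,w)$ meets the support of no $\phi_i$ with $i\ne j$.

In both cases, convergence of Riemann sums shows that the sum of $g_j^2$ over the design points is at most $\sigma^2\rho^2\ell$, for a fixed $\rho<2r$ and all large $n$.

Condition (A1) holds whenever $J$ contains the circles $\partial B(y_j,w)$ with $\zeta_j=1$. To see this, note that an open disc avoiding these circles lies either inside one of them or outside all of them. Inside, $f_\zeta$ equals $\phi_j$ if $t>0$, and the polynomial $2\phi_j$ if $t=0$. Outside, it equals $g$. All these functions belong to $\Sigma(L)$.

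*(b) One fixed JLC.* Let $r=\sqrt{2\kappa}$. Order the sites row by row in alternating directions, so that consecutive sites are lattice neighbors. Use the first $m=\lfloor cw^{-\kappa}\rfloor$ of them, with $c>0$ small. Let $J$ consist of their $m$ circles and the shortest segments joining consecutive circles.

This set is traced by one curve of length at most $m(4\pi w+Hs)$, which is at most $\Lambda w^{1-\kappa}$ for small $c$. Every site in use lies in $D_w$. Proposition 4 applies with $q=1/2$ and $\theta_0=\theta_1=\kappa$. It gives the lower bound $\omega_t(\sqrt{2\kappa})$ if $t>0$, and $\nu\sqrt{2\kappa}$ if $t=0$.

*(c) Scattered JLCs.* Let $\gamma>0$ and $r=1+\sqrt{\gamma/2}$. Use all the sites, and define $q$ by $mq=cw^{-\gamma}$. For small $c$ we have $q\le1/2$. Let $J_\zeta$ be the union of the circles with $\zeta_j=1$.

By Chebyshev's inequality, with probability tending to 1 there are at most $2cw^{-\gamma}$ such circles. Their total length is then at most $4\pi cw^{1-\gamma}$. Since $\gamma\le\kappa$, (A2) holds for small $c$. Again every site lies in $D_w$. Proposition 4 applies with $\theta_0=2$ and $\theta_1=\gamma$. It gives the lower bound $\omega_t(r)$ if $t>0$, and $\nu r$ if $t=0$.

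When $\gamma=0$, construction (c) is not needed, because $\underline r=\sqrt{2\kappa}$. Taking the largest of the bounds proves the theorem. ∎

**Proof of Theorem 4.** Part (i) follows from Theorems 2 and 3 by letting $\eta\to0$. Under the conditions of (ii) we have $\underline r=\bar r$, so Theorems 1 and 3 give the same constant.

For (iii), the map $\phi\mapsto\lambda^\beta\phi(\cdot/\lambda)$ preserves $\Sigma(1)$ and multiplies $\|\phi\|$ by $\lambda^{\beta+1}$. Hence $\omega_\infty(r)=\omega_\infty(1)r^{\beta/(\beta+1)}$, and $\omega_\infty(\bar r)<\omega_\infty(2)$ when $\kappa<2$. The kernels in Proposition 1(i) have compact support, so $\omega_t(\bar r)$ decreases to $\omega_\infty(\bar r)$ as $t\to\infty$. Therefore $t^*$ is finite. For $t>t^*$, the upper and lower constants both equal $\omega_\infty(2)$.

For (iv), Proposition 1(i) gives $\omega_t(\bar r)\le(\bar r/\underline r)\,\omega_t(\underline r)$. Finally, $\bar r/\underline r\le\bar r/\sqrt{2\kappa}=1/2+1/\sqrt{2\kappa}$. ∎

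**Proof of Corollary 1.** Constructions (a) and (b) have a nonrandom $J$, so they give the lower bounds for $R_n^\circ$.

For the upper bounds, let $\operatorname{supp}K_0\subset B_M$. Use $\widehat a_0$ where $\delta\ge Ms$ and $\widehat a_1$ elsewhere, and truncate to $[-F,F]$. If $t>0$, choose the kernels by (4) with $\sqrt{2\kappa}$ in place of $\bar r$. If $t=0$, use the kernels of (7). The set $D_w\cap\{\delta<Ms\}$ is covered by $O(s^{-\kappa})$ discs of radius $s$. Proposition 2 and Remark 1 then give the stated constants as $\eta\to0$.

The last assertion follows from Theorem 4(i), because $1+\sqrt{\gamma/2}\le\sqrt2$ is equivalent to $\gamma\le6-4\sqrt2$. ∎

## 6 Concluding Remarks

We have replaced the order bound of Qiu (2009) by minimax constants for the same loss, using two new estimators. For Gaussian errors, the constants are exact for thin bands, for wide bands, and for all bands satisfying (2) when $\gamma=\kappa$ or $\kappa=2$. We have not determined the constant in general when $\gamma<\kappa<2$ and $0<t\le t^*$. There our bounds differ by less than 21%.

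The procedures use the band radius, the noise variance and parameters of the class, although (7) does not use $L$. Sharp adaptation to these quantities is not studied here. The least favorable JLCs in constructions (b) and (c) contain circles of radius $w$, and their jumps tend to zero. Those two lower bounds therefore do not apply to classes with bounded curvature or a fixed minimum jump size.
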